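# Lower Bounds for Riemannian Continuation of the Karcher Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian continuation computes the Karcher mean of positive definite matrices by moving the data along geodesics from a common starting point and following the resulting curve of means. We show that this curve can be exponentially complicated. For three explicit matrices of size $n$, staying within a fixed distance of it takes $2^{\Omega(n)}$ polynomial or rational prediction arcs of bounded degree. For nine matrices, the lower bound is linear, up to logarithmic factors, in the distance $R$ of the data from the starting point. Since $O(R)$ fixed steps always suffice, higher order prediction and step size adaptivity can save only logarithmic factors in the worst case, as long as the method stays near the curve. For tangential prediction we also give a bound that allows the method to leave the curve. In our instances $R$ is exponential in $n$, as it must be.

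## 1. Introduction

This work is concerned with the number of steps that numerical continuation needs on a Riemannian manifold. We begin with the model problem. Let $\mathbb S^n_+$ be the manifold of symmetric positive definite matrices, with distance $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. The Karcher mean of $A_1,\dots,A_K$ minimizes $\sum_i d(X,A_i)^2$. Séguin and Kressner [SK21] embed this problem in the homotopy

$$
f(X,\lambda)=\sum_{i=1}^K d(X,B_i(\lambda))^2,\qquad \lambda\in[0,1], \tag{1.1}
$$

where $B_i$ is the geodesic from a starting point $A_0$ to $A_i$. For their choice $A_0=I$, this is $B_i(\lambda)=A_i^\lambda$. Their Riemannian Newton continuation (RNC) algorithm follows the *solution curve* $X(\lambda)=\arg\min f(\cdot,\lambda)$. They prove that tangential prediction has order two and propose an adaptive step size, but do not bound the number of steps.

A natural measure of difficulty is

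$$
R=\Big(\sum_{i=1}^K d(A_0,A_i)^2\Big)^{1/2}.
$$

The self-concordance theory of Hirai, Nieuwboer and Walter [HNW23] readily implies that $O(R)$ fixed steps suffice. One could hope for far fewer. The problem is strongly convex, and a single tangential step along a geodesic is exact when $A_0,\dots,A_K$ commute. For $A_0=I$, the matrices $X(\lambda)^{1/\lambda}$ even decrease monotonically in the log-majorization order; see [Hia24, Section 5].

We show that this hope fails. For nine matrices of size $2m+2$ with $R=O(m^32^m)$, a diagonal entry of $X(\lambda)$ oscillates $\Omega(2^m)$ times. A method that stays near the curve, with prediction arcs of degree $q$, then needs $\Omega(R/(q\log^4R))$ steps. A bound exponential in the matrix size already holds for three matrices, whereas the mean of two has a closed form. These are bounds for following (1.1), not for computing the mean by other methods.

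The closest results in spirit are the exponential lower bounds for following the central path of a linear program [ABGJ18, AGV22]. From them we take the idea of counting arcs in a neighborhood of the path. Exponentially complex paths also occur in parametric network problems [Zad73, Car83] and in regularized learning [GJM12, MY12]. In all these examples one is free to design polyhedral constraints or a design matrix. In (1.1) only the points can be chosen, and the Euclidean solution curve is a straight line.

On manifolds, negative curvature is known to increase oracle complexity [HM21, CB22, Han26, Cri26, W+26] and the parameter of self-concordant barriers [CNW26]. The oracle bounds use objectives built adversarially within large function classes. Neither line of work gives a lower bound for (1.1).

Our construction uses repeated folding by the absolute value, a device familiar from [BN01, Tel16]. Each fold comes from a smooth version of the stickiness of means in tree-like spaces [H+13].

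**Outline.** Section 2 describes the algorithm and proves the upper bound. Section 3 states the lower bounds and constructs the instance. Sections 4 and 5 apply the construction to predictors of arbitrary order and to step size adaptivity. Two computations are deferred to the appendices. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Predictor-corrector continuation for the Karcher mean

Let $\operatorname{Exp}_X(V)=X^{1/2}\exp(X^{-1/2}VX^{-1/2})X^{1/2}$, with inverse $\operatorname{Log}_X$. We use three standard facts; see [Bha07, Chapter 6] and, for the Hessian, (B.1) below.

- The map $\operatorname{Log}_X$ is 1-Lipschitz, and the distance between two geodesics is convex.
- The gradient of $d(\cdot,B)^2$ at $X$ is $-2\operatorname{Log}_XB$. Its Hessian has eigenvalues in $[2,2+2d(X,B)]$.
- If $d(X,Y)\le\rho$, then $e^{-\rho}X\preceq Y\preceq e^\rho X$.

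The first two give $d(X,X(\lambda))\le\|\operatorname{grad}f(X,\lambda)\|/(2K)$. They also show that moving each of $A_0,\dots,A_K$ by at most $\rho$ moves each $X(\lambda)$ by at most $\rho$.

RNC starts at $X_0=A_0$ and visits parameters $0=\lambda_0<\dots<\lambda_N=1$. With $h_k=\lambda_{k+1}-\lambda_k$, *classical prediction* sets $Y_{k+1}=X_k$, and *tangential prediction* sets

$$
Y_{k+1}=\operatorname{Exp}_{X_k}\big(-h_k\operatorname{Hess}f(X_k,\lambda_k)^{-1}[\partial_\lambda\operatorname{grad}f(X_k,\lambda_k)]\big). \tag{2.1}
$$

The *correction* runs Newton's method from $Y_{k+1}$ until it reaches a point $X_{k+1}$ with $\|\operatorname{grad}f(X_{k+1},\lambda_{k+1})\|\le\mathrm{tol}$. We take $\operatorname{Exp}$ as the retraction and work in exact arithmetic.

**Proposition 2.1.** *Let $R>0$ and $0<\mathrm{tol}\le1/4$. With classical prediction and $N=\lceil8R\rceil$ equal steps, each correction takes $O(\log\log((K+R)/\mathrm{tol}))$ iterations. The geodesic polygon through all iterates stays within distance $1$ of the solution curve.*

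*Proof.* The squared distance is 2-self-concordant [HNW23, Theorem 1.4 and Corollary 1.5], and hence so is $f(\cdot,\lambda)$. Write $G$ and $H$ for its gradient and Hessian, and let $\nu^2=\langle G,H^{-1}G\rangle/2$. By [HNW23, Theorem 1.2], a Newton step takes $\nu<1$ to at most $(\nu/(1-\nu))^2$.

At the start of a correction, $\|G\|\le\frac14+2\sqrt KR/N\le\sqrt K/2$. Thus both $\nu$ and the distance to $X(\lambda_{k+1})$ are at most $1/4$. After $i$ iterations, $2\nu\le2^{-2^i}$. Each Newton step has length at most $\nu$, so the iterates remain in the unit ball around $X(\lambda_{k+1})$. In this convex ball $\|H\|\le4K+2\sqrt KR$, and $\|G\|^2\le2\|H\|\nu^2$ gives the iteration count. ∎

## 3. An oscillating solution curve

### 3.1. Statement of the lower bounds

The following definition describes a path-following method through its trajectory alone.

**Definition 3.1.** An *arc of degree $q$* is a continuous curve $Y:[0,\bar h]\to\mathbb S^n_+$ of one of two types:

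1. $Y(h)=\operatorname{Exp}_Z(V(h))$, where $V$ is a polynomial of degree at most $q$ and $V(0)=0$;
2. every entry of $Y(h)$ is a quotient of polynomials of degree at most $q$.

A *$\rho$-tracking* of a curve $X$ is a continuous concatenation of arcs that starts within distance $\rho$ of $X(0)$, ends within distance $\rho$ of $X(1)$, and stays within distance $\rho$ of the set $X([0,1])$.

The first type includes geodesics, as well as Taylor and interpolation predictors in normal coordinates. The second includes entrywise Padé predictors and polynomial predictors composed with the retraction $X+V+\frac12VX^{-1}V$.

Suppose that the prediction arcs of a method stay within distance $\rho$ of the curve, and that $Y_{k+1}$ and $X_{k+1}$ lie within distance $\rho$ of $X(\lambda_{k+1})$. Joining these two points by a geodesic turns $N$ steps into a $\rho$-tracking with $2N$ arcs. The corrector and the step size rule are arbitrary.

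**Theorem 3.2.** *Let $m\ge5$, $\rho\ge1$ and $A_0=I$. There are explicit instances with*

*(i) $K=9$, $n=2m+2$ and $2^m\le R\le C\rho m^32^m$,*

*(ii) $K=3$, $n=6m+6$ and $R\le C\rho^2m^74^m$,*

*such that, for every $q\ge1$, every $\rho$-tracking of the solution curve by arcs of degree $q$ has at least $c\,2^m/(qm)$ arcs. The bound on the number of arcs persists if each of $A_0,\dots,A_K$ is moved by a distance of at most $\rho$.*

For instance (i), the bound is at least $cR/(q\rho\log^4R)$. Thus, for fixed $q$, $\rho$ and tolerance, the method of Proposition 2.1 is optimal among trackings up to logarithmic factors.

A method might instead take a long step that leaves the curve and lands near it again. The next theorem covers this possibility for tangential prediction. It allows any corrector that moves by $\operatorname{Exp}$ along vectors $\phi(\operatorname{Hess}f)[\operatorname{grad}f]$, where the scalar function $\phi$ may change at each iteration. This includes Newton's method, its damped variants, and trust region methods with exact or truncated CG steps.

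**Theorem 3.3.** *Apply RNC to the unperturbed instance (i), with prediction (2.1), a corrector as above, $\mathrm{tol}\le1$ and arbitrary step sizes. Every run that reaches $\lambda_N=1$ satisfies*

$$
N+\frac1{\rho m^2}\sum_{k=0}^{N-1}d(Y_{k+1},X_{k+1})\ \ge\ c\,2^m .
$$

Keeping $d(Y_{k+1},X_{k+1})\le\rho$ is the first goal of the step size strategy in [SK21, Section 3.4]. Any strategy that achieves it needs $N\ge cR/(\rho\log^3R)$ steps. If instead each corrector iteration has length at most $\rho$, the same bound holds for the number of steps plus corrector iterations.

### 3.2. A building block of size two

For $b,s\ge0$, let

$$
S_b^\pm=\begin{pmatrix}\tanh b&\pm\operatorname{sech}b\\ \pm\operatorname{sech}b&-\tanh b\end{pmatrix},
\qquad e^{sS_b^\pm}=\cosh(s)I+\sinh(s)S_b^\pm .
$$

Computing the trace and determinant of $\operatorname{diag}(e^{-x},e^{-y})e^{sS_b^\pm}$ gives

$$
d\big(\operatorname{diag}(e^x,e^y),e^{sS_b^\pm}\big)^2=x^2+y^2+2(D^2-u^2),\qquad u=\frac{x-y}2, \tag{3.1}
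$$

where $D\ge0$ is defined by $\cosh D=\cosh u\cosh s-\tanh b\sinh u\sinh s$. We set

$$
\mu(u,s;b)=s-u+\tfrac12\partial_u(D^2),\qquad \beta=\operatorname{artanh}(\tanh b\tanh s)\in[0,b].
$$

For $s$ much larger than $b$, the function $\mu$ rises from about $0$ to about $2s$ as $u$ passes $\beta$. It therefore acts like the multiplier of a constraint $u\le\beta$. The following lemma, proved in Appendix A, makes this precise.

**Lemma 3.4.** *Let $u_+=\max(u,0)$.*

*(a) $\partial_u\mu\ge0$, $\ 0\le\partial_s\mu\le2$ and $0\le\mu\le2s$.*

*(b) $|\mu-s(1+\tanh(u-\beta))|\le2|u|+1$.*

*(c) If $s\ge2b+4$, then $2(b-\beta)\le\log2$ and $\partial_u\mu\ge s/(4\cosh^2(u-\beta))$.*

*(d) $\partial_s\mu\le4e^{2(u_+-b)}$, $\ \mu\le4se^{2(u_+-b)}$ and $\partial_u\mu\le4(1+s+|u|)e^{2(u-b)}$.*

### 3.3. Construction of the nine matrices

Let $a=C_0\rho m^2$, where $C_0$ is a sufficiently large absolute constant. The constants $c,C$ in the intermediate estimates below do not depend on $C_0$. For $1\le j\le m$, set

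$$
a_j=2^{m-j}a,\qquad b_j=a_j/4,\qquad r_j=36(m-j)a_j .
$$

Further, let $b_0=r_1$, $r_0=15r_1$ and

$$
g=(g_0,\dots,g_m)=(24r_1,\,0,\,-2r_1,\,-2r_2,\dots,-2r_{m-1}).
$$

We index rows and columns by $(j,\sigma)$, with $0\le j\le m$ and $\sigma=\pm$. For $v\in\mathbb R^{m+1}$, let $\Delta(v)$ be the diagonal matrix with entries $\sigma v_j$. The set $\mathcal D=\{e^{\Delta(v)}\}$ is flat and totally geodesic, with metric $2|dv|^2$.

The *links* are $(0,+)$ and the pairs $(j,\sigma)$ with $1\le j<m$. To each link we attach the vector $w_{j\sigma}=\sigma e_j-e_{j+1}\in\mathbb R^{m+1}$ and two ordered pairs of indices,

$$
\big((j,\sigma),(j+1,+)\big)\qquad\text{and}\qquad\big((j+1,-),(j,-\sigma)\big).
$$

Fix a parity $\pi\in\{0,1\}$ and a sign $\sigma$. The index pairs of the links $(j,\sigma)$ with $j\equiv\pi\pmod2$ are disjoint. Let $L^\pm_{\pi\sigma}$ have the principal block $r_jS^\pm_{b_j}$ on each of these pairs, and zeros elsewhere. Instance (i) consists of the eight matrices $\exp L^\pm_{\pi\sigma}$ and the diagonal matrix

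$$
\exp\Delta\Big(g-2\sum_{\text{links}}r_jw_{j\sigma}\Big).
$$

Since $r_{j+1}\le r_j/2$, we have $r_1\le R\le Cr_1$. This gives the stated bounds on $R$.

**Lemma 3.5.** *On $\mathcal D$, the gradient of $f(\cdot,\lambda)$ is tangent to $\mathcal D$ and the Hessian preserves the tangent space of $\mathcal D$. In particular, $X(\lambda)\in\mathcal D$. The function $\Phi(v,\lambda)=\frac14f(e^{\Delta(v)},\lambda)$ satisfies*

$$
\nabla_v\Phi=9v-\lambda g+2\sum_{\text{links}}\mu_j^\sigma w_{j\sigma},
\qquad \mu_j^\sigma=\mu\Big(\frac{\sigma v_j-v_{j+1}}2,\lambda r_j;b_j\Big). \tag{3.2}
$$

*Proof.* At a diagonal $X$, the two matrices $\operatorname{Log}_X\exp(\lambda L^\pm_{\pi\sigma})$ have opposite off-diagonal entries. Hence the gradient is diagonal.

By (3.1), the function $x\mapsto f(e^{\operatorname{diag}x},\lambda)$ is invariant under the orthogonal involution $x_{j,\sigma}\mapsto-x_{j,-\sigma}$, which exchanges the two pairs of each link. The fixed points of this involution correspond to $\mathcal D$, so the gradient is tangent there. Since $\mathcal D$ is totally geodesic, covariant differentiation gives the claim on the Hessian. The minimizer on $\mathcal D$ is a critical point of $f$, and so equals $X(\lambda)$.

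Each link occurs in four blocks and adds $8(D^2-u^2)$ to $f$. It therefore adds $2(\mu_j^\sigma-\lambda r_j)w_{j\sigma}$ to $\nabla_v\Phi$. The remaining terms contribute $9v-\lambda(g-2\sum r_jw_{j\sigma})$, which proves (3.2). ∎

### 3.4. Shape of the solution curve

Write $\mu_0=\mu_0^+$, $u_0=(v_0-v_1)/2$ and $\mu_m^\pm=0$. The components of (3.2) are

$$
\begin{aligned}
F_0&=9v_0-24\lambda r_1+2\mu_0,\\
F_1&=9v_1-2\mu_0+2(\mu_1^+-\mu_1^-),\\
F_{j+1}&=9v_{j+1}+2\lambda r_j-2(\mu_j^++\mu_j^-)+2(\mu_{j+1}^+-\mu_{j+1}^-),\qquad1\le j<m.
\end{aligned}
$$

We call $(v,\lambda)$ *nearly critical* if $|F_j|\le1$ for all $j$. This holds whenever $\|\operatorname{grad}f\|=2\sqrt2\,|\nabla_v\Phi|\le1$.

We compare such points with the polygonal curve $\zeta:[0,a_1]\to\mathbb R^{m+1}$ given by

$$
\zeta_0(x)=x+2b_0,\qquad\zeta_1(x)=x,\qquad\zeta_{j+1}(x)=|\zeta_j(x)|-a_{j+1}\quad(1\le j<m).
$$

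All slopes are $\pm1$. By induction, for $j\ge2$ the function $\zeta_j$ takes the values $\pm a_j$ alternately at the multiples of $2a_j$, and is affine in between. Let $\varepsilon=\log(1080m)$, so that $m\varepsilon\le a/4$. Let $\beta_j$ be the value of $\beta$ for $b=b_j$ and $s=\lambda r_j$.

**Lemma 3.6.** *Let $(v,\lambda)$ be nearly critical.*

*(i) $v_1\ge-1/9$, $\ 9(v_0+v_1)\le24\lambda r_1+2$ and $|v_m|\le Ca$.*

*(ii) If $\lambda\le1/3$, then $\mu_0+\partial_s\mu_0+\partial_u\mu_0\le Cr_1e^{-r_1}$ and $v_1\le1$.*

*(iii) If $\lambda=1$, then $v_1>a_1$.*

*(iv) If $\lambda\ge1/3$ and $v_1\le a_1$, then for $1\le j<m$,*

$$
\Big|\frac{|v_j|-v_{j+1}}2-\beta_j\Big|\le z_j:=\tfrac12\log(16(m-j)).
$$

*(v) If $a_1/2\le v_1\le a_1$, then $|v_j-\zeta_j(v_1)|\le m\varepsilon$ for $0\le j\le m$.*

*Proof.* *Result (i).* Monotonicity of $\mu$ gives $v_1(\mu_1^+-\mu_1^-)\ge0$. Considering the two signs of $v_1$ in $|F_1|\le1$, we find

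$$
-1\le9v_1\le2\mu_0+1. \tag{3.3}
$$

Together with $F_0\le1$, this proves the first two claims. The third follows from $|F_m|\le1$, Lemma 3.4(a) and $r_{m-1}=72a$.

*Result (ii).* From $|F_0|\le1$ and (3.3) we obtain $|u_0|\le Cr_1$ and $u_0\le(8r_1+2)/18\le b_0/2$. Now apply Lemma 3.4(d) and (3.3).

*Result (iii).* Suppose that $\lambda\ge1/3$ and $v_1\le a_1$. Then $F_1\ge-1$ gives $2\mu_0\le9a_1+4r_1+1\le5r_1$. On the other hand, Lemma 3.4(b) gives $\mu(\beta_0,\lambda r_0;b_0)\ge3r_1-1$. By monotonicity,

$$
u_0<b_0. \tag{3.4}
$$

If $\lambda=1$, then $F_0\ge-1$ also gives $18u_0\ge19r_1-1-9a_1\ge18b_0$, a contradiction.

*Result (iv).* We argue by induction on $j$, with the hypothesis $|v_j|\le a_j+(j-1)\varepsilon$. It holds for $j=1$ and implies $|v_j|\le2a_j$. Set

$$
M=\lambda(r_j-2r_{j+1})=36\lambda a_j\ge12a_j,\qquad s=\lambda r_j=(m-j)M .
$$

We have $s(1-\tanh z_j)\le2se^{-2z_j}=M/8$ and $2(\beta_j+z_j)+1\le a_j$. Lemma 3.4(b) therefore gives

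$$
\mu(\beta_j-z_j,s;b_j)\le\frac M8+a_j,\qquad
\mu(\beta_j+z_j,s;b_j)\ge2s-\frac M8-a_j .
$$

Let $u=(|v_j|-v_{j+1})/2$, which is the larger of the arguments of $\mu_j^\pm$. Recall that $|\mu_{j+1}^+-\mu_{j+1}^-|\le2\lambda r_{j+1}$.

If $u<\beta_j-z_j$, then $v_{j+1}\ge-a_j/2$, and

$$
F_{j+1}\ge-\tfrac92a_j+2s-4\big(\tfrac M8+a_j\big)-4\lambda r_{j+1}=\tfrac32M-\tfrac{17}2a_j>1 .
$$

If $u>\beta_j+z_j$, then $v_{j+1}\le2a_j$, and

$$
F_{j+1}\le18a_j+2s-2\big(2s-\tfrac M8-a_j\big)+4\lambda r_{j+1}=20a_j-\tfrac74M<-1 .
$$

Both cases are impossible, which proves the claim for $j$. By Lemma 3.4(c) and $2b_j=a_{j+1}$,

$$
\big|v_{j+1}-(|v_j|-a_{j+1})\big|\le2z_j+\log2\le\varepsilon. \tag{3.5}
$$

Hence $|v_{j+1}|\le a_{j+1}+j\varepsilon$, which closes the induction.

*Result (v).* By (ii), $\lambda>1/3$. Iterating (3.5) proves the claim for $j\ge1$. For $j=0$, (3.3) and Lemma 3.4(d) give

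$$
2a_1\le\mu_0\le60r_1e^{2((u_0)_+-b_0)}.
$$

Thus $2(b_0-(u_0)_+)\le\log(30r_1/a_1)\le\varepsilon<2b_0$. In particular $u_0>0$, and (3.4) yields $|v_0-v_1-2b_0|\le\varepsilon$. ∎

Along the solution curve, $v_1$ runs from $0$ to a value above $a_1$. While it crosses $[a_1/2,a_1]$, the coordinate $v_m$ swings between approximately $a$ and $-a$ at least $2^{m-3}$ times.

## 4. Application to predictors of arbitrary order

### 4.1. Counting arcs

The arcs of a tracking need not be diagonal, nor start at a diagonal matrix. We therefore detect the oscillations through eigenvalues.

**Lemma 4.1.** *Let $X$ be the solution curve of instance (i), and let $p\in\{1,3\}$. Every $3\rho$-tracking of $I_p\otimes X$ by arcs of degree $q$ has at least $(2^{m-3}-2)/(3pnq+2)$ arcs, where $n=2m+2$.*

*Proof.* Divide $J=[a_1/2+2a,\,a_1-2a]$ into $2^{m-3}-2$ closed *cells* of length $2a$. On each cell, $\zeta_m$ runs affinely between $-a$ and $a$.

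Let $\xi(Y)$ be the logarithm of the diagonal entry $(1,+)$ in the first $n\times n$ block of $Y$. If $Y$ is within distance $3\rho$ of $I_p\otimes e^{\Delta(v)}$, then $|\xi(Y)-v_1|\le3\rho$. By Lemma 3.6(iii), the values of $\xi$ along the tracking cover $J$. By Lemma 3.6(v), each point $Y$ of the tracking with $\xi=\xi(Y)\in J$ satisfies

$$
e^{-m\varepsilon-6\rho}\,I_p\otimes e^{\Delta(\zeta(\xi))}\preceq Y\preceq e^{m\varepsilon+6\rho}\,I_p\otimes e^{\Delta(\zeta(\xi))}. \tag{4.1}
$$

Put $\kappa=m\varepsilon+9\rho$. For large $C_0$ we have $\kappa<a/64$.

Suppose that the range of $\xi$ on one arc contains exactly $T$ whole cells. This range meets the interiors of at most $T+2$ cells, so it suffices to prove $T\le3pnq$. We may assume $T\ge1$.

For a rational arc, (4.1) shows that the diagonal entry $(m,+)$ is not constant and takes the value $1$ over the interior of each of the $T$ cells. Hence $T\le q$.

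Now let $Y(h)=Z^{1/2}e^{P(h)}Z^{1/2}$, where $P$ is a symmetric matrix polynomial of degree at most $q$ with $P(0)=0$. The point $Z$ is within distance $3\rho$ of some $I_p\otimes e^{\Delta(v')}$. Apply the min-max principle to the pencil $(Y(h),Z)$. By (4.1), whenever $\xi\in J$, the ordered eigenvalues of $P(h)$ differ by at most $\kappa$ from the ordered numbers

$$
\pm(\zeta_j(\xi)-v_j'),\qquad0\le j\le m, \tag{4.2}
$$

each repeated $p$ times.

Set $\theta=-v_m'$. Call $\xi$ *good* if all the numbers (4.2) are at distance at least $a/32$ from $\theta$. On the $T$ cells, $\zeta_j$ has at most $2^{j-m}T+2$ affine pieces for $j\ge2$, and one piece for $j=0,1$. This makes at most $2(T+m)$ pieces. Each piece excludes a set of length at most $a/8$. Therefore at least $T-(T+m)/8$ cells contain a good interior point.

In such a cell, the distance from $\theta$ to the spectrum of $P(h)$ is at least $a/32-\kappa$ when $\xi$ is at the good point. It is at most $\kappa$ when $\xi$ is at the midpoint, where $\zeta_m=0$. Fix $\eta\in(\kappa,a/32-\kappa)$ with $\eta\ne|\theta|$. On a subarc where $\xi$ passes from one of these two points to the other while staying between them, the distance takes the value $\eta$.

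Distinct cells thus give distinct roots of

$$
h\mapsto\det\big((P(h)-\theta I)^2-\eta^2I\big).
$$

This polynomial has degree at most $2pnq$ and does not vanish at $h=0$. Hence $(7T-m)/8\le2pnq$, which implies $T\le3pnq$. ∎

### 4.2. From nine matrices to three

The next lemma applies to arbitrary data. Its proof is in Appendix B.

**Lemma 4.2.** *Consider nine matrices in $\mathbb S^n_+$, with starting point $I$, solution curve $X$ and $R\ge1$. There are three matrices in $\mathbb S^{3n}_+$, with starting point $I$ and $\hat R\le C\sqrt n\,R^2$, whose solution curve satisfies*

$$
d(\hat X(\lambda),I_3\otimes X(\lambda))\le1\qquad\text{for all }\lambda\in[0,1].
$$

*Proof of Theorem 3.2.* Instance (ii) is obtained from instance (i) by Lemma 4.2. Moving the data by at most $\rho$ moves the solution curve by at most $\rho$. A $\rho$-tracking for either instance, perturbed or not, is therefore a $3\rho$-tracking of $I_p\otimes X$ with $p=1$ or $p=3$. Lemma 4.1 completes the proof. ∎

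## 5. Application to step size adaptivity

The reason long tangential steps fail is that the Hessian couples consecutive coordinates strongly. A tangent vector that advances $v_1$ quickly must also move $v_m$ quickly, while $v_m$ is confined to an interval of length $O(a)$.

*Proof of Theorem 3.3.* By Lemma 3.5, all iterates lie in $\mathcal D$. Fix a step. Let $v$ and $\bar v$ be the coordinates of $X_k$ and $X_{k+1}$, both of which are nearly critical. The predicted coordinates are $v+h_kt$, where by (3.2)

$$
\Big(9I+\sum_{\text{links}}\partial_u\mu_j^\sigma\,w_{j\sigma}w_{j\sigma}^T\Big)t=y,
\qquad y=g-2\sum_{\text{links}}r_j\,\partial_s\mu_j^\sigma\,w_{j\sigma}. \tag{5.1}
$$

Lemma 3.4(a) gives $\|y\|_1\le Cr_1$ and $\|t\|_2\le Cr_1$. With $\delta_k=d(Y_{k+1},X_{k+1})$, we have $\|v+h_kt-\bar v\|_\infty\le\delta_k$. We claim that, whenever $v_1\le a_1$,

$$
\bar v_1-v_1\le3\delta_k+Ca+Ch_kr_1/a. \tag{5.2}
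$$

*Case $\lambda_k\le1/3$.* Row $0$ of (5.1) reads

$$
9t_0+\partial_u\mu_0\,(t_0-t_1)=24r_1-2r_0\,\partial_s\mu_0.
$$

Lemma 3.6(ii) gives $9t_0\ge24r_1-1$ and, with $F_0\ge-1$, also $9v_0\ge24\lambda_kr_1-2$. Hence $9\bar v_0\ge24\lambda_{k+1}r_1-3-9\delta_k$. By Lemma 3.6(i), $9\bar v_1\le5+9\delta_k$. Since $v_1\ge-1/9$, (5.2) follows.

*Case $\lambda_k>1/3$.* For $1\le j<m$, choose $\sigma$ with $\sigma v_j=|v_j|$. Lemmas 3.6(iv) and 3.4(c) give

$$
\partial_u\mu_j^\sigma\ge\frac{\lambda_kr_j}{64(m-j)}\ge\frac{a_j}6 .
$$

Multiply row $j$ of (5.1) by $t_j$ and sum over $j\ge1$. Row $0$ shows that $|\partial_u\mu_0\,(t_0-t_1)|=|y_0-9t_0|\le Cr_1$. With $\tau=\max_{j\ge1}|t_j|$, we obtain

$$
\sum_{j=1}^{m-1}\frac{a_j}6\big(|t_j|-|t_{j+1}|\big)^2\le Cr_1\tau .
$$

Since $\sum_{j=1}^{m-1}1/a_j\le1/a$, the Cauchy–Schwarz inequality yields $(\tau-|t_m|)^2\le Cr_1\tau/a$. Thus either $\tau\le2|t_m|$ or $\tau\le Cr_1/a$. Lemma 3.6(i), applied to $v$ and $\bar v$, gives $h_k|t_m|\le Ca+\delta_k$. Inserting these bounds in $\bar v_1-v_1\le h_k\tau+\delta_k$ proves (5.2).

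The run starts with $v_1=0$ and, by Lemma 3.6(iii), ends with $v_1>a_1$. Summing (5.2) up to the first iterate with $v_1>a_1$ gives

$$
a_1\le3\sum_k\delta_k+CNa+Cr_1/a.
$$

Since $r_1/a\le36a_1/C_0$, the last term is at most $a_1/2$ for large $C_0$. Dividing by $a=C_0\rho m^2$ completes the proof. ∎

## 6. Conclusions

The solution curve of the Karcher mean homotopy exists globally and has a positive definite Hessian everywhere. Nevertheless, for three matrices it can take exponentially many arcs to follow, on an open set of instances. For nine matrices, the $O(R)$ step count of the simplest RNC variant is optimal up to logarithmic factors, among methods that stay within a fixed distance of the curve using arcs of bounded degree.

These are worst-case statements about extremely ill-conditioned data, and they are compatible with the gains observed in [SK21]. They leave room for other homotopies and for starting points chosen from the data. For three matrices, our bound in terms of $R$ is only $\sqrt R$ up to logarithmic factors. We do not know whether it can be made nearly linear.

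## Appendix A. Proof of Lemma 3.4

Let $\Gamma=\cosh D$ and $E=D\coth D$, and define $\ell\ge0$ by $\sinh\ell=\sinh s/\cosh b$. Expressions at $D=0$ are understood by continuity. The addition formulas give

$$
\Gamma=\cosh\ell\,\cosh(u-\beta)=\frac{e^{-u}\cosh(s+b)+e^u\cosh(s-b)}{2\cosh b}. \tag{A.1}
$$

Moreover, $\big|s-|u|\big|\le D\le s+|u|$ and $\max(1,D)\le E\le D+1$.

Regard $G=D^2/2$ and $E=\Gamma G'$ as functions of $\Gamma$. Then $(\Gamma^2-1)G''+\Gamma G'=1$. From $\tanh D\le D\le\sinh D\cosh D$ we obtain

$$
0\le-G''=\frac{E-1}{\sinh^2D}\le\frac E{\Gamma^2}\le1,
\qquad
0\le E'=\frac{\coth D-D/\sinh^2D}{\sinh D}\le\frac1\Gamma. \tag{A.2}
$$

Direct differentiation of $\Gamma$ gives

$$
\begin{aligned}
\Gamma_{uu}&=\Gamma, & \Gamma_u^2&=\Gamma^2-\cosh^2\ell,\\
\Gamma_{us}&=(1-\tanh b)\cosh(s+u)-\Gamma, & \Gamma_u\Gamma_s&=\Gamma\Gamma_{us}+\tanh b.
\end{aligned}
$$

Since $\mu=s-u+G'\Gamma_u$, it follows that

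$$
\begin{aligned}
\mu&=s-u+E\tanh(u-\beta),\\
\partial_u\mu&=-G''\sinh^2\ell,\\
\partial_s\mu&=(1-\tanh b)\big(E'\cosh(s+u)-G''\big).
\end{aligned} \tag{A.3}
$$

*Result (a).* By (A.2), both derivatives in (A.3) are nonnegative. This is true for every real $b$. The identity $\mu(u,s;b)+\mu(-u,s;-b)=2s$ then gives $\partial_s\mu\le2$. Integrating from $s=0$, where $\mu=0$, gives the bounds on $\mu$.

*Result (b).* This follows from (A.3) and $|E-s|\le|u|+1$.

*Result (c).* For $s\ge b$, we have $e^{2\beta}=\cosh(s+b)/\cosh(s-b)\ge e^{2b}/2$. Since $\ell$ is the value of $D$ at $u=\beta$, we also have $E\ge D\ge\ell\ge s-b\ge s/2+2$. Therefore

$$
\partial_u\mu\ge(E-1)\frac{\tanh^2\ell}{\cosh^2(u-\beta)}\ge\frac s{4\cosh^2(u-\beta)}.
$$

*Result (d).* We have $1-\tanh b\le2e^{-2b}$, and $\Gamma\ge\cosh(s-|u|)$ gives $\cosh(s+u)/\Gamma\le e^{2u_+}$. With (A.2) and (A.3), this bounds $\partial_s\mu$, and integration in $s$ bounds $\mu$. Finally, (A.1) gives

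$$
\frac{\sinh\ell}\Gamma\le\frac{2e^u\sinh s}{\cosh(s+b)}\le2e^{u-b}.
$$

Hence $\partial_u\mu\le4Ee^{2(u-b)}$, where $E\le1+s+|u|$. ∎

## Appendix B. Proof of Lemma 4.2

We first recall the derivatives of the squared distance. Let $L,W$ be symmetric with $\|W\|_F=1$, and set

$$
L(\tau)=\log(e^{-\tau W/2}e^Le^{-\tau W/2}),\qquad
\varphi(\tau)=\tfrac12d(e^{\tau W},e^L)^2=\tfrac12\|L(\tau)\|_F^2 .
$$

Work in an eigenbasis of $L(\tau)$, with eigenvalues $l_i$. The divided difference formula for the derivative of the logarithm gives $L'(\tau)_{ij}=-\chi(l_i-l_j)W_{ij}$, where $\chi(x)=\frac x2\coth\frac x2$. Thus

$$
\varphi'(\tau)=-\langle L(\tau),W\rangle,\qquad
\varphi''(\tau)=\sum_{i,j}\chi(l_i-l_j)W_{ij}^2 . \tag{B.1}
$$

We have $cx^2/(1+|x|)\le\chi(x)-1\le|x|/2$. The upper bound gives $\|L'(\tau)+W\|_F\le\frac12\|[L(\tau),W]\|_F$. The derivative of the commutator $[L(\tau),W]$ is $[L'(\tau)+W,W]$, so its norm is at most $\|[L(\tau),W]\|_F$. Hence $\|[L(\tau),W]\|_F\ge e^{-\tau}\|[L,W]\|_F$. Using the lower bound on $\chi$ and $\|L(\tau)\|_2\le\|L\|_2+\tau$, we conclude that

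$$
\varphi''(\tau)\ge1+c\,\frac{\|[L,W]\|_F^2}{1+\|L\|_2},\qquad0\le\tau\le1. \tag{B.2}
$$

*The three matrices.* Let $H_1=\operatorname{diag}(1,0,-1)$, let $H_2$ be the $3\times3$ matrix of ones, and let $H_3=-H_1-H_2$. Only scalar matrices commute with all three. Hence $\|U\|_F^2\le C\sum_i\|[H_i,U]\|_F^2$ for every traceless $3\times3$ matrix $U$. Applying this entrywise in the second tensor factor gives

$$
\|W_\perp\|_F^2\le C\sum_{i=1}^3\|[H_i\otimes I_n,W]\|_F^2, \tag{B.3}
$$

where $W_\perp$ is the component of $W$ orthogonal to all matrices of the form $I_3\otimes V$.

Choose spectral decompositions $H_i=\sum_{j=1}^3h_{ij}P_{ij}$ with rank-one projectors $P_{ij}$, and label the nine given matrices $A_{ij}$. Let $\omega=C_1R^2$, where $C_1\ge1$ is a large absolute constant, and define

$$
\hat A_i=\sum_{j=1}^3P_{ij}\otimes e^{\omega h_{ij}}A_{ij},\qquad i=1,2,3.
$$

Then $\hat R\le C\omega\sqrt n+R$, as required.

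*Comparison of the curves.* Fix $\lambda$ and write $X=X(\lambda)$. Congruence by $I_3\otimes X^{-1/2}$ is an isometry. It takes $I_3\otimes X$ to the identity and $\hat A_i^\lambda$ to $e^{L_i}$, where

$$
L_i=\lambda\omega H_i\otimes I_n+Z_i,\qquad
Z_i=\sum_jP_{ij}\otimes\log(X^{-1/2}A_{ij}^\lambda X^{-1/2}).
$$

We have $\sum_i\|Z_i\|_F^2=f(X,\lambda)\le f(I,\lambda)=\lambda^2R^2$, and so $\|L_i\|_2\le C\omega$. The nine logarithms sum to zero because $X$ is the mean. Therefore $\sum_iL_i=\sum_iZ_i$ is orthogonal to every $I_3\otimes V$.

For symmetric $W$ with $\|W\|_F=1$, let

$$
\psi(\tau)=\tfrac12\sum_id(e^{\tau W},e^{L_i})^2,\qquad\gamma^2=\sum_i\|[L_i,W]\|_F^2 .
$$

By (B.3), $\lambda\omega\|W_\perp\|_F\le C(\gamma+R)$. By (B.1),

$$
|\psi'(0)|\le\sqrt3\,\lambda R\,\|W_\perp\|_F\le CR(\gamma+R)/\omega .
$$

Integrating (B.2) now gives, for large $C_1$,

$$
\psi'(1)\ge3+\frac{c\gamma^2-CR\gamma-CR^2}\omega\ge3-\frac{CR^2}\omega>0 .
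$$

Thus the convex objective is strictly increasing beyond distance $1$ along every geodesic ray from $I_3\otimes X(\lambda)$. Its minimizer $\hat X(\lambda)$ therefore lies within distance $1$ of that point. ∎
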